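\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Disk}{\mathrm{Disk}}
\newcommand{\Circ}{\mathrm{Circ}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\reals}{\mathbb{R}}

\title{Exact Convergence Rates of Compositions of Averaged Operators\\ via Scaled Relative Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Ryu, and Yin computed the scaled relative graph (SRG) of the composition of two averaged operators and deduced that the Ogura--Yamada averagedness coefficient is tight. This describes one application of the operator. We show that the SRG also determines the exact worst case of the fixed-point iteration. For compositions of any number of averaged operators, the largest possible residual after $k$ steps equals the maximum of $|z^k(1-z)|$ over the SRG, which we describe explicitly. The equality holds for every $k$ if one factor has coefficient at least $1/2$. Otherwise it holds beyond an explicit threshold, whose order is optimal. For two or more factors, this rate is strictly better than any rate that follows from the tight coefficient. We obtain a closed form for forward-backward splitting at every stepsize and every $k$, and we extend the result to general splitting schemes with one state variable.
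\end{abstract}

\section{Introduction}

A standard way to analyze a splitting method is to write it as $x_{k+1}=Tx_k$ with $T$ a composition of averaged operators, compute an averagedness coefficient of $T$, and apply a general bound for averaged iterations \cite{BC}. The coefficient is due to Ogura and Yamada \cite{OY} for two factors and to Combettes and Yamada \cite{CY} for $m$ factors. Huang, Ryu, and Yin \cite{HRY} found the exact scaled relative graph (SRG) \cite{RHY} for two factors, a region bounded by a Cartesian oval, and concluded that the coefficient cannot be lowered. They proved the same for the coefficient of Davis--Yin splitting \cite{DY}.

A tight coefficient need not give a tight convergence rate, because it replaces the oval by an enclosing disk. It is also not evident that the oval itself suffices. The SRG records the action of $T$ on one pair of points, and a nonlinear operator may act differently at every step.

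In this paper, we show that it does suffice. Let $\cT$ be the class of compositions of $m$ averaged operators with given coefficients, at least one of which is $\ge 1/2$. Then, for every $k\ge0$,
\begin{equation}\label{eq:intro}
\sup_{T\in\cT,\ Tx_\star=x_\star,\ x_0\neq x_\star}\frac{\|x_{k+1}-x_k\|}{\|x_0-x_\star\|}
=\max_{z\in\cG(\cT)}|z^k(1-z)| ,
\end{equation}
where $\cG(\cT)$ is the SRG. The condition on the coefficients holds whenever one factor ranges over the resolvents of maximal monotone operators.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:srg} computes the SRG for $m$ factors. Section~\ref{s:rate} proves \eqref{eq:intro} and treats the case in which all coefficients are below $1/2$. Section~\ref{s:general} treats general splitting schemes.

\subsection{Contribution and prior work}

The main contribution is Theorem~\ref{thm:rate}, together with its consequence Corollary~\ref{cor:fb} and its extension Theorem~\ref{thm:general}(ii). It strengthens Theorem~1 and Corollary~1 of \cite{HRY} from two factors to $m$ factors, and from one step to $k$ steps.

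The closest results on rates concern a single averaged operator. Gu and Yang \cite{GY} found the exact rate of the proximal point method, and Lieder \cite[Theorem~4.9]{Lieder} treated $\theta$-averaged operators with $\theta\ge1/2$; see also Abbaszadehpeivasti and Zamani \cite{AZ}. To our knowledge, the best previous bound for compositions is Lieder's bound applied with the coefficient of \cite{OY,CY}. Corollary~\ref{cor:compare} shows that \eqref{eq:intro} is strictly smaller for every $k$, and that the two agree to leading order as $k\to\infty$. The identity in Step~1 of the proof of Proposition~\ref{prop:main} generalizes the performance estimation certificates of \cite{GY,AZ}. Its use on a supporting disk of the SRG, and the correction in Steps~2 and~3, appear to be new. The follow-up works \cite{GM,BBM,LYR,YR} give one-step coefficients and contraction factors, while \cite{NSJM} gives exact rates for splitting methods applied to convex functions.

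Some ingredients are known in part. The curve in Theorem~\ref{thm:srg} is, up to a change of variables, the parameterization of products of disks by Farouki and Pottmann \cite{FP}. We add a proof of which arcs form the boundary and which region is filled. The case $m=2$ is in \cite{HRY}, and the case in which all coefficients equal $1/2$ corresponds to the cascades of Chaffey, Forni, and Sepulchre \cite{CFS}. Lemma~\ref{lem:gram} uses Gram matrices as in \cite{DT,RTBG}, and its convexity statement parallels a theorem of Pates \cite{Pates} on linear operators. Theorem~\ref{thm:general}(i) is the algebraic stability criterion for Runge--Kutta methods \cite{BB,Crouzeix,DJ}, transcribed to our setting.

One regime remains open. If all coefficients are below $1/2$ and $k$ is below the threshold of Theorem~\ref{thm:rate}, we do not determine the exact rate. We show that \eqref{eq:intro} can fail there.

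\section{Preliminaries}\label{s:prelim}

Operators are single-valued and defined everywhere on a real Hilbert space. An operator class contains operators on all such spaces. We regard $\complex^n$ as the real Hilbert space $\reals^{2n}$. For $\theta\in(0,1)$, the class $\cN_\theta$ consists of the operators $(1-\theta)I+\theta N$ with $N$ nonexpansive. Thus $T\in\cN_\theta$ if and only if
\begin{equation}\label{eq:avg}
2\langle y,g\rangle\ge\|g\|^2/\theta
\end{equation}
whenever $y=x-x'$ and $g=(I-T)x-(I-T)x'$. Products of classes, and of subsets of $\complex$, are taken elementwise. Given $\theta_1,\dots,\theta_m\in(0,1)$, we write
\[
\kappa_j=\frac{\theta_j}{1-\theta_j}\qquad(1\le j\le m).
\]

\subsection{Scaled Relative Graph}

The SRG of $T$ is
\[
\cG(T)=\left\{\frac{\|Tx-Tx'\|}{\|x-x'\|}\,e^{\pm i\angle(Tx-Tx',\,x-x')}\ \Big|\ x\ne x'\right\},
\]
and $\cG(\cT)$ is the union of $\cG(T)$ over $T\in\cT$. The point $z$ produced by a pair $x,x'$ is determined, up to conjugation, by
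\begin{equation}\label{eq:coords}
|z|=\frac{\|Tx-Tx'\|}{\|x-x'\|},\qquad |1-z|=\frac{\|(I-T)x-(I-T)x'\|}{\|x-x'\|}.
\end{equation}
Let $\Disk(\theta)$ be the closed disk with center $1-\theta$ and radius $\theta$, and let $\Circ(\theta)$ be its boundary. Then $\cG(\cN_\theta)=\Disk(\theta)$ \cite{RHY}. Since the center is a positive number, the disk has the \emph{arc property}: if it contains $\rho e^{i\psi}$, where $\rho\ge0$ and $|\psi|\le\pi$, then it contains $\rho e^{i\psi'}$ whenever $|\psi'|\le|\psi|$.

\begin{fact}[Proposition~2.5 of \cite{CY}]\label{fact:cy}
Let $\kappa=\kappa_1+\dots+\kappa_m$. Then $\cN_{\theta_m}\cdots\cN_{\theta_1}\subseteq\cN_{\kappa/(1+\kappa)}$. Equivalently, $|1-z|^2\le\kappa(1-|z|^2)$ on the SRG of this class.
\end{fact}

We compare the two quantities
\[
\cR_k(\cT)=\sup_{T\in\cT,\ Tx_\star=x_\star,\ x\ne x_\star}\frac{\|T^{k+1}x-T^kx\|}{\|x-x_\star\|},
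\qquad
\rho_k(\cT)=\sup_{z\in\cG(\cT)}|z^k(1-z)| .
\]
If $|1-z|^2\le\kappa(1-|z|^2)$ on $\cG(\cT)$, then for $k\ge1$
\begin{equation}\label{eq:upper}
\rho_k(\cT)^2\le\kappa\max_{0\le a\le1}a^k(1-a)=\frac{\kappa\,k^k}{(k+1)^{k+1}}\le\frac{\kappa}{ek}.
\end{equation}

\subsection{Splitting schemes}

A \emph{scheme} consists of coefficients $\theta_j\in(0,1)$, weights $c_j>0$, and real numbers $L_{jl}$, for $1\le l<j\le m$. It combines operators $T_j\in\cN_{\theta_j}$ into an operator $T$ by
\begin{equation}\label{eq:scheme}
y_j=x-\sum_{l<j}L_{jl}\,g_l,\qquad g_j=y_j-T_jy_j,\qquad Tx=x-\sum_{j=1}^mc_jg_j .
\end{equation}
The class \emph{generated} by the scheme consists of all such $T$. The choice $c_j=L_{jl}=1$ generates $\cN_{\theta_m}\cdots\cN_{\theta_1}$.

Taking all $T_j=I$ shows that the SRG of a generated class contains $1$. Taking all but one equal to $I$ shows that it contains the disk with center $1-c_j\theta_j$ and radius $c_j\theta_j$.

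\begin{lemma}\label{lem:gram}
Let $\cT$ be generated by a scheme. The set $K=\{(|z|^2,|1-z|^2)\mid z\in\cG(\cT)\}$ is compact and convex. Every $z\in\cG(\cT)$ is an eigenvalue of a complex linear member of $\cT$. In particular, $\cR_k(\cT)\ge\rho_k(\cT)$ for all $k$, and $\cR_0(\cT)=\rho_0(\cT)$.
\end{lemma}

\begin{proof}
Call a tuple of vectors $(x,g_1,\dots,g_m)$ \emph{admissible} if $\|x\|=1$ and
\[
2\langle y_j,g_j\rangle\ge\|g_j\|^2/\theta_j\qquad(1\le j\le m),
\]
where $y_j=x-\sum_{l<j}L_{jl}g_l$. Put $x^+=x-\sum_jc_jg_j$. By \eqref{eq:avg}, the normalized difference of two runs of \eqref{eq:scheme} from distinct points is admissible. By \eqref{eq:coords}, the corresponding point of the SRG satisfies $|z|=\|x^+\|$ and $|1-z|=\|x-x^+\|$.

Conversely, take an admissible tuple and either of the numbers $z$ satisfying these two equations. Embed the span of the tuple in some $\complex^n$ by a real linear isometry that sends $x$ to the first coordinate vector and $x^+$ to $z$ times that vector. Admissibility says that $\|y_j-g_j/\theta_j\|\le\|y_j\|$. Hence there is a complex linear contraction $N_j$, of rank at most one, with $N_jy_j=y_j-g_j/\theta_j$. The operators $T_j=(1-\theta_j)I+\theta_jN_j$ produce a complex linear $T\in\cT$ with $Tx=zx$. Thus $z\in\cG(\cT)$ and $\|T^{k+1}x-T^kx\|=|z^k(1-z)|$.

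The Gram matrices of admissible tuples are the positive semidefinite matrices that satisfy finitely many linear constraints. They form a bounded set, because $\|g_j\|\le2\theta_j\|y_j\|$. The set $K$ is a linear image of this compact convex set. Finally, $\cR_0\le\rho_0$ follows from \eqref{eq:coords} with $x'=x_\star$.
\end{proof}

\section{Tight characterization of the SRG of $m$ averaged operators}\label{s:srg}

Put $\kappa_0=1$. Choose $\ell\in\{0,1,\dots,m\}$ so that $\kappa_\ell$ is largest, with $\ell\ge1$ if possible. For $s\in[0,\pi]$, define
\[
\varphi_\ell(s)=s,\qquad
\varphi_j(s)=\arcsin\Big(\frac{\kappa_j}{\kappa_\ell}\sin s\Big)\quad(0\le j\le m,\ j\ne\ell),
\]
and
\begin{equation}\label{eq:curve}
\varphi(s)=\sum_{j=1}^m\varphi_j(s),\qquad
r(s)=\prod_{j=1}^m\big((1-\theta_j)\cos\varphi_j(s)+\theta_j\cos\varphi_0(s)\big).
\end{equation}

\begin{theorem}\label{thm:srg}
Let $\theta_1,\dots,\theta_m\in(0,1)$ and $G=\cG(\cN_{\theta_m}\cdots\cN_{\theta_1})$.
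\begin{enumerate}
\item[(i)] If $\max_j\theta_j\ge1/2$, let $s_*$ be the least $s$ with $\varphi(s)=\pi$. Then
\[
G=\{\rho e^{\pm i\varphi(s)}\mid 0\le s\le s_*,\ 0\le\rho\le r(s)\}.
\]
\item[(ii)] If $\max_j\theta_j<1/2$, then
\[
G=\{\rho e^{\pm i\varphi(s)}\mid 0\le s\le\pi/2,\ r(\pi-s)\le\rho\le r(s)\}.
\]
\end{enumerate}
In both cases the curve $\{r(s)e^{\pm i\varphi(s)}\mid 0\le s\le\pi\}$ lies in $G$ and contains $\partial G$.
\end{theorem}

For $m=2$, the set $G$ has no holes \cite{HRY}. This fails for $m\ge3$. In case (ii) with $\sum_{j\ge1}\arcsin\kappa_j\ge\pi$, the set $G$ surrounds the origin without containing it. An example is $\theta_1=\theta_2=\theta_3=0.48$.

\subsection{Proof of Theorem~\ref{thm:srg}}

Step 1 reduces the problem to a product of disks. Step 2 proves (ii) by convexity in logarithmic coordinates. Step 3 proves (i), where that convexity is not available.

\medskip\noindent\textbf{Step 1.}
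We have $G=\Disk(\theta_1)\cdots\Disk(\theta_m)$. This is the product rule of \cite{RHY}, and we recall the argument. The inclusion $\supseteq$ follows by composing multiplications by complex numbers.

For $\subseteq$, use induction on $m$. Write $T=T_mT'$, and let $\Delta,\Delta',\Delta''$ be the differences of two distinct points, of their images under $T'$, and of their images under $T$. If $\Delta''=0$, then one of the disks contains $0$ and we are done. Otherwise, the angle $\psi=\angle(\Delta'',\Delta)-\angle(\Delta',\Delta)$ satisfies $|\psi|\le\angle(\Delta'',\Delta')$ by the spherical triangle inequality. The arc property gives $(\|\Delta''\|/\|\Delta'\|)e^{i\psi}\in\Disk(\theta_m)$. Multiplying the point of $\cG(T')$ by this number yields the point of $\cG(T)$.

Next, put
\[
r_j^\pm(\psi)=(1-\theta_j)\Big(\cos\psi\pm\sqrt{\kappa_j^2-\sin^2\psi}\Big).
\]
If $\kappa_j\ge1$, then $\Disk(\theta_j)$ is given in polar coordinates by $0\le\rho\le r_j^+(\psi)$. If $\kappa_j<1$, it is given by $|\psi|\le\arcsin\kappa_j$ and $0<r_j^-(\psi)\le\rho\le r_j^+(\psi)$. Where $r_j^\pm$ is positive, let $h_j^\pm=\log r_j^\pm$. Then
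\begin{equation}\label{eq:slope}
(h_j^\pm)'(\psi)=\mp\frac{\sin\psi}{\sqrt{\kappa_j^2-\sin^2\psi}}.
\end{equation}
Since $\sin\varphi_j=\kappa_j\sin\varphi_0$, the $j$th factor of $r(s)$ equals $r_j^+(\varphi_j(s))$ if $\cos\varphi_0(s)\ge0$, and equals $r_j^-(\varphi_j(s))$ otherwise. The latter occurs only in case (ii). Hence $r(s)\ge0$ and $r(s)e^{\pm i\varphi(s)}\in G$ for all $s$.

\medskip\noindent\textbf{Step 2.}
Suppose $\kappa_j<1$ for all $j\ge1$, so that $\varphi_0(s)=s$. By \eqref{eq:slope}, $h_j^+$ is concave and $h_j^-$ is convex. So $\Disk(\theta_j)=\exp(\Lambda_j)$ for the compact convex set
\[
\Lambda_j=\{u+i\psi\mid |\psi|\le\arcsin\kappa_j,\ h_j^-(\psi)\le u\le h_j^+(\psi)\}.
\]
Thus $G=\exp(\Lambda)$, where $\Lambda=\Lambda_1+\dots+\Lambda_m$ is convex and symmetric about the real axis.

As $s$ runs through $[0,\pi/2]$, $\varphi(s)$ increases from $0$ to the largest imaginary part in $\Lambda$. For $s<\pi/2$, the slopes $(h_j^\pm)'(\varphi_j(s))=\mp\tan s$ do not depend on $j$. Therefore, subject to $\sum_j\psi_j=\varphi(s)$, the choice $\psi_j=\varphi_j(s)$ maximizes $\sum_jh_j^+(\psi_j)$ and minimizes $\sum_jh_j^-(\psi_j)$. For $s=\pi/2$, it is the only feasible choice. The section of $\Lambda$ at height $\varphi(s)$ is thus $[\log r(\pi-s),\log r(s)]$, which proves (ii).

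The exponential map is open, so $\partial G\subseteq\exp(\partial\Lambda)$. Since $\varphi(\pi-s)=\varphi(s)$, this set is the stated curve.

\medskip\noindent\textbf{Step 3.}
Suppose $\ell\ge1$. The disk $\Disk(\theta_\ell)$ is convex and contains $0$, so $G$ is star-shaped about $0$. For $\Phi\in[0,\pi]$, let $R(\Phi)=\max\{\rho\ge0\mid\rho e^{i\Phi}\in G\}$. We must show that $R(\varphi(s))=r(s)$ on $[0,s_*]$.

For $0<c\le1$, the function $\arcsin(c\sin s)$ is concave on $[0,\pi]$. So $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(\pi)=\pi$. It follows that $\varphi$ is strictly increasing on $[0,s_*]$ and that $\varphi\ge\pi$ on $[s_*,\pi]$. Hence each $\Phi\in[0,\pi)$ equals $\varphi(s)$ for exactly one $s\in[0,\pi]$, and this $s$ is less than $s_*$.

Let $\prod_j\rho_je^{i\psi_j}$ be a nonzero point of $G$ with argument $\Phi$, where $|\psi_j|\le\pi$. Then $\sum_j|\psi_j|\ge\Phi$. By the arc property, we may replace the $\psi_j$ by nonnegative angles with any prescribed sum in $[0,\Phi]$. Consequently $R$ is nonincreasing. Moreover, if $R(\Phi)>0$, then $\log R(\Phi)$ is the maximum of $\sum_jh_j^+(\psi_j)$ over feasible $\psi_j\ge0$ with sum $\Phi$.

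Fix $\Phi\in(0,\pi)$ with $R(\Phi)>0$, and take a maximizer. We may assume that $\psi_j\le\pi/2$ for all $j\ne\ell$. Indeed, if $\psi_j>\pi/2$, then $\kappa_\ell\ge\kappa_j>1$ and all other angles are below $\pi/2$. By \eqref{eq:slope}, $h_\ell^+-h_j^+$ is nondecreasing on $[0,\pi]$, so exchanging $\psi_j$ and $\psi_\ell$ does not decrease the objective.

No $\psi_j$ vanishes. The slope \eqref{eq:slope} is zero at $0$ and negative at feasible angles in $(0,\pi)$, so moving a small angle to a vanishing $\psi_j$ would increase the objective. In particular, $\psi_\ell$ is an interior point of the domain of $h_\ell^+$. No $\psi_j$ with $\kappa_j<1$ equals $\arcsin\kappa_j$, because the slope there is $-\infty$ and moving a small angle to $\psi_\ell$ would increase the objective.

All angles are therefore interior, and the slopes have a common value $-\tan t$ with $0<t<\pi/2$. This means $\sin\psi_j=\kappa_j\sin t$ for all $j$. With $s=\psi_\ell$, we obtain $t=\varphi_0(s)$ and $\psi_j=\varphi_j(s)$. Hence $\Phi=\varphi(s)$ and $R(\Phi)=r(s)$.

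Step 1 gives $0\le r(s)\le R(\varphi(s))$, so equality also holds when $R(\varphi(s))=0$. It holds at $s=0$, where both sides are $1$. It holds at $s_*$, because $r(s_*)\le R(\pi)\le\lim_{s\uparrow s_*}r(s)=r(s_*)$. This proves (i). Since $R$ is continuous, $\partial G$ lies on the curve. \qed

\section{Tight characterization of the convergence rate}\label{s:rate}

We now pass from one application of the composition to $k$ applications.

\begin{theorem}\label{thm:rate}
Let $\theta_1,\dots,\theta_m\in(0,1)$, $\kappa=\kappa_1+\dots+\kappa_m$, and $\cT=\cN_{\theta_m}\cdots\cN_{\theta_1}$. Suppose that
\[
\max_j\theta_j\ge\tfrac12\ \text{ and }\ k\ge0,\qquad\text{or}\qquad k\ge32\max\{1,1/\kappa\}.
\]
Then, with $r$ and $\varphi$ as in \eqref{eq:curve},
\begin{equation}\label{eq:rate}
\cR_k(\cT)=\rho_k(\cT)=\max_{0\le s\le\pi}\ r(s)^k\,\big|1-r(s)e^{i\varphi(s)}\big| .
\end{equation}
The worst case is attained by linear operators on $\reals^2$. The order $1/\kappa$ of the threshold cannot be reduced: if $\kappa\le1/20$ and $k=\lceil1/\kappa\rceil$, then $\cR_k(\cT)>\rho_k(\cT)$.
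\end{theorem}

In particular, in the range of the theorem, the worst-case rate does not depend on the order of the factors. For $m\ge2$ firmly nonexpansive operators, \eqref{eq:rate} reads
\[
\cR_k=\max_{0\le s\le\pi/m}\ (\cos s)^{mk}\,\big|1-(\cos s)^me^{ims}\big|\qquad\text{for all }k\ge0.
\]
For forward-backward splitting, the maximum has a closed form.

\begin{corollary}\label{cor:fb}
Let $A$ be maximal monotone, $C$ be $\beta$-cocoercive, $0\in(A+C)x_\star$, and $\gamma\in(0,2\beta)$. Let $x_{k+1}=(I+\gamma A)^{-1}(x_k-\gamma Cx_k)$. Then, for every $k\ge0$,
\[
\|x_{k+1}-x_k\|^2\le t^{2k}(1-t)(1+\mu t)\,\|x_0-x_\star\|^2,
\]
where $\mu=\frac{2\beta+\gamma}{2\beta-\gamma}$, $t=\max\{t_k,\ \gamma/\beta-1\}$, and
\[
t_k=\frac{(2k+1)(\mu-1)+\sqrt{(2k+1)^2(\mu-1)^2+16k(k+1)\mu}}{4(k+1)\mu}.
\]
For each $k$ and $\gamma$, equality holds for some linear $A$ and $C$ on $\reals^2$.
\end{corollary}

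Both statements rest on the following criterion, which applies to every scheme.

\begin{proposition}\label{prop:main}
Let $\cT$ be generated by a scheme, let $k\ge1$, and let $z$ maximize $|z^k(1-z)|$ over $\cG(\cT)$. Put
\[
a=|z|^2,\qquad b=|1-z|^2,\qquad\omega=\frac{1-a-b}{b}.
\]
Then $a\ge k/(k+1)$. If $\omega\le0$ or $30(1+\omega)\le k$, then $\cR_k(\cT)=\rho_k(\cT)$. In particular, this equality holds if $\Disk(1/2)\subseteq\cG(\cT)$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}

The SRG is compact and contains a disk, so $z$ exists and $a,b>0$. The function $(a',b')\mapsto(a')^kb'$ is maximized over the convex set $K$ of Lemma~\ref{lem:gram} at $(a,b)$. The first-order optimality condition is
\begin{equation}\label{eq:support}
\frac ka|\zeta|^2+\frac1b|1-\zeta|^2\le k+1\qquad\text{for all }\zeta\in\cG(\cT).
\end{equation}
Geometrically, \eqref{eq:support} is a disk that contains the SRG and touches it at $z$ and $\bar z$. Taking $\zeta=1$ gives $a\ge k/(k+1)$.

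Since $a+b=2|z-\frac12|^2+\frac12$, we have $\omega>0$ exactly when $z$ is interior to $\Disk(1/2)$. By the maximum modulus principle, $z$ is not interior to $\cG(\cT)$. So the last assertion follows from the case $\omega\le0$.

By Lemma~\ref{lem:gram}, it remains to prove $\cR_k(\cT)^2\le a^kb$. Fix $T\in\cT$, a fixed point $x_\star$, and a point $x$. Number the iterates backwards:
\[
u_j=T^{k-j}x-x_\star\quad(-1\le j\le k),\qquad\xi_j=(u_j,u_{j-1})\quad(0\le j\le k).
\]
On pairs of vectors, define the quadratic form
\[
Q(u,u')=(k+1)\|u\|^2-\frac ka\|u'\|^2-\frac1b\|u-u'\|^2 .
\]
By \eqref{eq:coords} and \eqref{eq:support},
\begin{equation}\label{eq:Q}
Q(\xi_j)\ge0,\qquad Q(\xi_j-\xi_l)\ge0\qquad(0\le j,l\le k).
\end{equation}
We must deduce that $\|u_0-u_{-1}\|^2\le a^kb\|u_k\|^2$.

Step 1 gives an identity that settles the case $\omega\le0$. When $\omega>0$, some of its coefficients are negative. Step 2 removes these by using \eqref{eq:Q} for nonconsecutive iterates, and Step 3 absorbs the resulting error.

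\medskip\noindent\textbf{Step 1.}
Put $n=a/b$, so that $1/b=n+1+\omega$. Define
\begin{align*}
X_j&=a^j\|u_j\|^2, & Y_j&=\frac{a^j}{b}\|u_j-u_{j-1}\|^2,\\
p_j&=a^jQ(\xi_j), & d_j&=\frac{a^{j+1}}{b}\,Q(\xi_{j+1}-\xi_j),\\
e_j&=u_{j-1}-(1+a-b)u_j+au_{j+1}, & E_j&=\frac{a^j}{b^2}\|e_j\|^2 .
\end{align*}
The numbers $p_j,d_j,E_j$ are nonnegative. Expanding both sides shows that
\begin{align*}
\|e_j\|^2={}&ab\|u_{j+1}\|^2-b(1+a-b)\|u_j\|^2+b\|u_{j-1}\|^2-a(1-a+b)\|u_{j+1}-u_j\|^2\\
&+(1-a-b)\|u_j-u_{j-1}\|^2+a\|u_{j+1}-2u_j+u_{j-1}\|^2 .
\end{align*}
The second difference cancels in $E_j+d_j$, and we obtain
\begin{align*}
p_j&=(k+1)X_j-kX_{j-1}-Y_j,\\
E_j+d_j&=(n+1+\omega)X_{j+1}-(2n+\omega)X_j+nX_{j-1}+(k-1-\omega)Y_{j+1}-(k-\omega)Y_j .
\end{align*}
We claim that
\begin{equation}\label{eq:identity}
(k^2-k\omega+n)(X_k-Y_0)=\sum_{j=0}^{k-1}(k-j)(E_j+d_j)+np_0+\sum_{j=1}^k(j-1-\omega)p_j .
\end{equation}
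Indeed, the coefficients on the right are as follows.
\begin{align*}
X_k:&\quad(n+1+\omega)+(k+1)(k-1-\omega)=k^2-k\omega+n,\\
X_j\ (1\le j<k):&\quad(k-j+1+\omega)+(k+1)(j-1-\omega)-k(j-\omega)=0,\\
X_0:&\quad-k(2n+\omega)+(k-1)n+(k+1)n+k\omega=0,\\
X_{-1}:&\quad kn-kn=0,\\
Y_j\ (1\le j\le k):&\quad(k-j+1)(k-1-\omega)-(k-j)(k-\omega)-(j-1-\omega)=0,\\
Y_0:&\quad-k(k-\omega)-n .
\end{align*}
Under either hypothesis $\omega\le k$, so $k^2-k\omega+n>0$. Our goal is $Y_0\le X_k$. It therefore suffices to show that the right-hand side $S$ of \eqref{eq:identity} is nonnegative. If $\omega\le0$, every term of $S$ is nonnegative, and we are done.

\medskip\noindent\textbf{Step 2.}
Now let $\omega>0$ and $k\ge30(1+\omega)$. Put $J=\lceil2\omega\rceil$. We have
\begin{equation}\label{eq:sizes}
J+1\le2(1+\omega)\le\frac k{15},\qquad
0<b(1+\omega)=1-a\le\frac1{k+1},\qquad
n\ge k(1+\omega).
\end{equation}
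Define $\sigma_0=0$, $\sigma_1=1$, and $\sigma_{j+1}=(1+a-b)\sigma_j-a\sigma_{j-1}$. Let $\tau_j=\sigma_0+\dots+\sigma_j$. By induction,
\begin{equation}\label{eq:sigma}
\sigma_{j+1}-a\sigma_j=1-b\tau_j .
\end{equation}
We also have
\begin{equation}\label{eq:incr}
\tfrac45\le\sigma_{j+1}-\sigma_j\le1\qquad(0\le j\le J).
\end{equation}
To see this by induction, assume that $0\le\sigma_l\le l$ for all $l\le j$. Then \eqref{eq:sizes} gives $0\le b\tau_j\le2b(1+\omega)^2\le1/15$ and $0\le(1-a)\sigma_j\le1/15$. Now use $\sigma_{j+1}-\sigma_j=1-b\tau_j-(1-a)\sigma_j$.

For $1\le j\le J$, put
\[
W_j=\sigma_{j+1}\xi_j-a\sigma_j\xi_{j+1}-\xi_0,\qquad
F_j=\frac{a^jQ(W_j)}{b\,\sigma_j\sigma_{j+1}}.
\]
For $1\le j\le J+1$, put $q_j=a^jQ(\xi_j-\xi_0)/(b\sigma_j)$. Then $q_j\ge0$ and $q_1=d_0$.

If $\sum_i\lambda_i=0$, then every quadratic form satisfies
\[
Q\Big(\sum_i\lambda_i\eta_i\Big)=-\sum_{i<l}\lambda_i\lambda_l\,Q(\eta_i-\eta_l).
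\]
Apply this to the points $\xi_j,\xi_{j+1},\xi_0,0$ with the coefficients $\sigma_{j+1},-a\sigma_j,-1,b\tau_j$, whose sum is zero by \eqref{eq:sigma}. The result is
\[
F_j=d_j+q_j-q_{j+1}-\frac{\tau_j}{\sigma_j}p_j+\frac{\tau_j}{\sigma_{j+1}}p_{j+1}+\frac{a^j\tau_j}{\sigma_j\sigma_{j+1}}p_0 .
\]
Let $\delta_j=\max\{0,\ \omega-(j-1)/2\}$. Then $\delta_j=0$ for $j>J$, and $0\le\delta_{j-1}-\delta_j\le1/2$. The quantity
\[
S-\sum_{j=0}^{k-1}(k-j)E_j-\sum_{j=1}^J\delta_jF_j
\]
is a linear combination of the nonnegative numbers $d_j,q_j,p_j$. We check that all its coefficients are nonnegative.
\begin{itemize}
\item For $d_0=q_1$, the coefficient is $k-\omega>0$. For $d_j$ with $1\le j<k$, it is $k-j-\delta_j>0$.
\item For $q_j$ with $2\le j\le J+1$, it is $\delta_{j-1}-\delta_j\ge0$.
\item For $p_j$ with $j>J+1$, it is $j-1-\omega>0$. For $1\le j\le J+1$, it is
\[
j-1-\omega+\frac{\delta_j\tau_j-\delta_{j-1}\tau_{j-1}}{\sigma_j}
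=j-1-\omega+\delta_j-(\delta_{j-1}-\delta_j)\frac{\tau_{j-1}}{\sigma_j}.
\]
This is nonnegative because $\delta_j\ge\omega-(j-1)/2$ and $\tau_{j-1}\le(j-1)\sigma_j$.
\item For $p_0$, we use $\tau_j\le j\sigma_j$ and $\sigma_{j+1}\ge4j/5$. The coefficient is
\[
n-\sum_{j=1}^J\frac{\delta_ja^j\tau_j}{\sigma_j\sigma_{j+1}}\ge k(1+\omega)-\tfrac54J\omega\ge0 .
\]
\end{itemize}
Consequently,
\begin{equation}\label{eq:reduced}
S\ge\sum_{j=0}^{k-1}(k-j)E_j+\sum_{j=1}^J\delta_jF_j .
\end{equation}

\medskip\noindent\textbf{Step 3.}
Set $W_0=0$, which agrees with the formula for $W_j$. The recurrence for $\sigma_j$ gives $W_j-W_{j-1}=-\sigma_j(e_j,e_{j-1})$. Hence $W_j=-(U_j,V_j)$, where
\[
V_j=\sum_{l=0}^{j-1}\sigma_{l+1}e_l,\qquad
U_j-V_j=\sigma_je_j-\sum_{l=0}^{j-1}(\sigma_{l+1}-\sigma_l)e_l .
\]
Put $\alpha_j=\|V_j\|/\sigma_j$, $\alpha_j'=\|U_j-V_j\|/\sigma_j$, and $\mathcal E=\big(\sum_{l=0}^J\|e_l\|^2\big)^{1/2}$. By \eqref{eq:incr},
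\[
\alpha_j\le\sum_{l<j}\|e_l\|\le\sqrt j\,\mathcal E,\qquad
\alpha_j'\le\|e_j\|+\frac5{4j}\sum_{l<j}\|e_l\| .
\]
Hardy's inequality says that the running averages of a sequence have at most twice its $\ell^2$ norm. With \eqref{eq:sizes}, we get
\[
\Big(\sum_{j=1}^J\alpha_j^2\Big)^{1/2}\le\sqrt2\,(1+\omega)\,\mathcal E,\qquad
\Big(\sum_{j=1}^J(\alpha_j')^2\Big)^{1/2}\le\tfrac72\,\mathcal E .
\]
Since $k/a\le k+1$ and $(k+1)b\le1/(1+\omega)$,
\begin{align*}
b\,Q(W_j)&\ge(k+1)b\,\big(\|U_j\|^2-\|V_j\|^2\big)-\|U_j-V_j\|^2\\
&\ge-\frac{2\|V_j\|\,\|U_j-V_j\|}{1+\omega}-\|U_j-V_j\|^2 .
\end{align*}
Using $\delta_j\le\omega$, $a\le1$, $\sigma_{j+1}\ge\sigma_j$, and the Cauchy--Schwarz inequality, we obtain
\[
b^2\sum_{j=1}^J\delta_jF_j\ge-\omega\sum_{j=1}^J\Big(\frac{2\alpha_j\alpha_j'}{1+\omega}+(\alpha_j')^2\Big)
\ge-\omega\Big(7\sqrt2+\frac{49}4\Big)\mathcal E^2\ge-23\,\omega\,\mathcal E^2 .
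\]
On the other hand, $a^J\ge1-J/k\ge14/15$, so
\[
b^2\sum_{j=0}^{k-1}(k-j)E_j\ge(k-J)a^J\mathcal E^2\ge\Big(\frac{14}{15}\Big)^2k\,\mathcal E^2\ge26(1+\omega)\,\mathcal E^2 .
\]
By \eqref{eq:reduced}, $S\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The second equality in \eqref{eq:rate} follows from Theorem~\ref{thm:srg} and the maximum modulus principle. The value $\rho_k(\cT)$ is attained by letting each $T_j$ be multiplication by a suitable point of $\Disk(\theta_j)$. We prove the first equality in Steps 1 and 2, and the last assertion in Step 3.

\medskip\noindent\textbf{Step 1.}
The case $k=0$ is in Lemma~\ref{lem:gram}. If $\max_j\theta_j\ge1/2$, then $\Disk(1/2)\subseteq\cG(\cT)$, and Proposition~\ref{prop:main} applies for all $k\ge1$.

\medskip\noindent\textbf{Step 2.}
Suppose all $\theta_j<1/2$. Let $\kappa'=\min\{\kappa,1\}$ and $k\ge32/\kappa'$. Take $z,a,b,\omega$ as in Proposition~\ref{prop:main}; note that $a<1$ by Fact~\ref{fact:cy}. We bound $\omega$ by comparing $z$ with another point of the SRG.

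Put $\kappa_j'=\kappa_j\kappa'/\kappa$ and $t=\sqrt{(1-a)/\kappa'}$. Then $t^2\le1/32$, because $1-a\le1/(k+1)$. Define
\[
\psi_j=\arcsin(\kappa_j'\sin t),\qquad
\zeta_j=\frac{\cos\psi_j+\kappa_j'\cos t}{1+\kappa_j'}\,e^{i\psi_j},\qquad
\zeta=\prod_{j=1}^m\zeta_j .
\]
The point $\zeta_j$ lies on $\Circ(\kappa_j'/(1+\kappa_j'))\subseteq\Disk(\theta_j)$, so $\zeta\in\cG(\cT)$. We have $\kappa_j'\sin t\le\psi_j\le\kappa_j't$, and hence $|\zeta_j|\ge1-\kappa_j't^2/2$. It follows that $|\zeta|^2\ge1-\kappa't^2=a$ and that $\arg\zeta\in[\kappa'\sin t,\kappa't]$. By the maximality of $z$,
\[
b\ge|1-\zeta|^2\ge\sin^2(\kappa'\sin t)\ge(\kappa't)^2\Big(1-\frac{t^2}6\Big)^4\ge\frac{47}{48}\,\kappa'(1-a).
\]
Thus $30(1+\omega)=30(1-a)/b\le32/\kappa'\le k$, and Proposition~\ref{prop:main} applies.

\medskip\noindent\textbf{Step 3.}
Let $\kappa\le1/20$ and $k=\lceil1/\kappa\rceil\ge20$. We use a Huber-type example, as in \cite{DT}. On $\reals$, let $P$ be the projection onto $[-1,1]$, and let $T_j=I-2\theta_jP\in\cN_{\theta_j}$. The composition fixes $0$.

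Put $\Theta=\sum_j\theta_j$ and start at $x=1+2(k+1)\Theta$. Each of the first $k+1$ iterations subtracts exactly $2\Theta$. Since $\Theta\ge\kappa/(1+\kappa)\ge1/(k+1)$,
\[
\cR_k(\cT)\ge\frac{2\Theta}{1+2(k+1)\Theta}\ge\frac2{3(k+1)} .
\]
Fact~\ref{fact:cy}, \eqref{eq:upper}, and $\kappa<1/(k-1)$ give $\rho_k(\cT)^2\le1/(ek(k-1))$. For $k\ge20$,
\[
\frac{(k+1)^2}{k(k-1)}\le\frac{441}{380}<\frac{4e}9 .
\]
Therefore $\cR_k(\cT)>\rho_k(\cT)$. \qed

\subsection{Proof of Corollary~\ref{cor:fb}}

Let $\eta=\gamma/(2\beta)$. The resolvents of maximal monotone operators form $\cN_{1/2}$, and the operators $I-\gamma C$ form $\cN_\eta$ \cite{BC}. So Theorem~\ref{thm:rate} applies to $\cN_{1/2}\cN_\eta$ for all $k$.

For $w\in\complex$, the nonzero points of $w\,\Disk(1/2)$ are the $te^{i\phi}$ with $0<t\le\operatorname{Re}(we^{-i\phi})$. Maximizing over $w\in\Disk(\eta)$ shows that the SRG is bounded by the curve $t=\eta+(1-\eta)\cos\phi\ge0$. On this curve, $t$ ranges over $[\max\{0,2\eta-1\},1]$, and
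\[
|1-te^{i\phi}|^2=1+t^2-\frac{2t(t-\eta)}{1-\eta}=(1-t)(1+\mu t).
\]
For $t>0$, the derivative of $t^{2k}(1-t)(1+\mu t)$ has the sign of
\[
2k+(2k+1)(\mu-1)t-(2k+2)\mu t^2 .
\]
This quadratic has the single positive root $t_k$, and $t_k<1$. The function increases up to $t_k$ and decreases afterwards, which gives the stated maximum. The maximizer is nonzero, so the extremal resolvent is multiplication by a nonzero number, and the corresponding $A$ is linear. \qed

\section{Tight characterization of general splitting schemes}\label{s:general}

Besides compositions, the form \eqref{eq:scheme} covers relaxations and convex combinations of compositions, and methods that reuse intermediate points. Given a scheme, let $c=(c_1,\dots,c_m)^\top$, and let $M$ be the symmetric matrix with
\[
M_{jj}=c_j/\theta_j,\qquad M_{jl}=M_{lj}=c_jL_{jl}\quad(l<j).
\]

\begin{theorem}\label{thm:general}
Let $\cT$ be generated by a scheme.
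\begin{enumerate}
\item[(i)] For $\theta\in(0,1)$, we have $\cT\subseteq\cN_\theta$ if and only if $\theta M\succeq cc^\top$. If such a $\theta$ exists, the least one is $c^\top M^\dagger c$, where $M^\dagger$ is the pseudoinverse.
\item[(ii)] Suppose such a $\theta$ exists, and let $\theta$ be the least one. Then $\cR_k(\cT)=\rho_k(\cT)$ for all sufficiently large $k$, and for all $k$ if $c_j\theta_j\ge1/2$ for some $j$. Moreover,
\[
\lim_{k\to\infty}k\,\cR_k(\cT)^2=\frac{\theta}{e(1-\theta)} .
\]
\end{enumerate}
\end{theorem}

Davis--Yin splitting is the scheme with $(\theta_1,\theta_2,\theta_3)=(\frac12,\frac\gamma{2\beta},\frac12)$, $c_j=1$, $L_{21}=L_{32}=1$, and $L_{31}=2$. Part (i) returns the coefficient $2\beta/(4\beta-\gamma)$ of \cite{DY,HRY}. Part (ii) applies for all $k$. Since the SRG of this class is the whole disk \cite[Theorem~2]{HRY}, its exact rate coincides with Lieder's bound. Compositions behave differently.

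\begin{corollary}\label{cor:compare}
Let $m\ge2$, $\cT=\cN_{\theta_m}\cdots\cN_{\theta_1}$, $\kappa=\kappa_1+\dots+\kappa_m$, and $\theta=\kappa/(1+\kappa)$. Then $\theta$ is the tight averagedness coefficient of $\cT$, and $k\,\cR_k(\cT)^2\to\kappa/e$. For every $k$ covered by Theorem~\ref{thm:rate},
\[
\cR_k(\cT)<\cR_k(\cN_\theta).
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:general}}

\textbf{Step 1.}
Take an admissible tuple, as in Lemma~\ref{lem:gram}, and put $g=\sum_jc_jg_j$. Multiplying the $j$th inequality by $c_j$ and summing gives
\begin{equation}\label{eq:M}
2\langle x,g\rangle\ge\sum_{j,l}M_{jl}\langle g_j,g_l\rangle ,
\end{equation}
with equality if and only if all $m$ inequalities are equalities. If $\theta M\succeq cc^\top$, the right-hand side is at least $\|g\|^2/\theta$. So $\cT\subseteq\cN_\theta$ by \eqref{eq:avg}.

Conversely, fix $v\in\reals^m$. Let $T_j$ be multiplication by $1-\theta_j+\theta_je^{-i\varepsilon v_j/\theta_j}$, so that $T$ is multiplication by some $z_\varepsilon$. For $x=1$, we have $g_j=i\varepsilon v_j+O(\varepsilon^2)$, and \eqref{eq:M} is an equality. Hence
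\begin{equation}\label{eq:expand}
2\operatorname{Re}(1-z_\varepsilon)=\varepsilon^2v^\top Mv+O(\varepsilon^3),\qquad
|1-z_\varepsilon|^2=\varepsilon^2(c^\top v)^2+O(\varepsilon^3).
\end{equation}
If $\cT\subseteq\cN_\theta$, then \eqref{eq:avg} gives $\theta\,v^\top Mv\ge(c^\top v)^2$ in the limit $\varepsilon\to0$.

By the Schur complement criterion, $\theta M\succeq cc^\top$ holds exactly when $M\succeq0$, $c$ is in the range of $M$, and $c^\top M^\dagger c\le\theta$. This proves (i).

\medskip\noindent\textbf{Step 2.}
Let $\theta=c^\top M^\dagger c$ and $\kappa=\theta/(1-\theta)$. Take $v=M^\dagger c$, so that $v^\top Mv=c^\top v=\theta$. By \eqref{eq:expand},
\[
1-|z_\varepsilon|^2=\theta(1-\theta)\varepsilon^2+O(\varepsilon^3),\qquad
|1-z_\varepsilon|^2=\theta^2\varepsilon^2+O(\varepsilon^3).
\]
The choice $\varepsilon^2=1/(k\theta(1-\theta))$ gives $k|z_\varepsilon^k(1-z_\varepsilon)|^2\to\kappa/e$. Together with \eqref{eq:upper}, this shows that $k\rho_k(\cT)^2\to\kappa/e$.

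Now take $a,b,\omega$ as in Proposition~\ref{prop:main}. Since $a\le1$, we have $b\ge\rho_k(\cT)^2$. Therefore
\[
1+\omega=\frac{1-a}b\le\frac1{(k+1)\rho_k(\cT)^2},
\]
which is bounded as $k\to\infty$. So Proposition~\ref{prop:main} applies for all large $k$. If $c_j\theta_j\ge1/2$, then $\Disk(1/2)\subseteq\cG(\cT)$, and the proposition applies for all $k\ge1$. The case $k=0$ is in Lemma~\ref{lem:gram}. \qed

\subsection{Proof of Corollary~\ref{cor:compare}}

For a composition, $c$ is the all-ones vector and $M=\operatorname{diag}(1/\kappa_j)+cc^\top$. The vector $M^{-1}c$ has entries $\kappa_j/(1+\kappa)$, so $c^\top M^{-1}c=\theta$. The first two claims now follow from Theorem~\ref{thm:general}.

We next show that $\cG(\cT)\cap\Circ(\theta)=\{1\}$. For an admissible tuple, \eqref{eq:M} and the Cauchy--Schwarz inequality give
\[
2\langle x,g\rangle\ge\|g\|^2+\sum_j\frac{\|g_j\|^2}{\kappa_j}\ge\Big(1+\frac1\kappa\Big)\|g\|^2 .
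\]
At a point of $\Circ(\theta)$, both inequalities are equalities. Thus $g_j=(\kappa_j/\kappa)g$ and $2\langle x,g_1\rangle=(1+1/\kappa_1)\|g_1\|^2$. If $g\ne0$, these relations force $\kappa_1=\kappa$, which is impossible for $m\ge2$. So $g=0$, and the point is $1$.

The maximum of $|z^k(1-z)|$ over $\Disk(\theta)$ is attained only on $\Circ(\theta)\setminus\{1\}$, and $\cG(\cT)$ is a compact subset of $\Disk(\theta)$. By Theorem~\ref{thm:rate} and Lemma~\ref{lem:gram},
\[
\cR_k(\cT)=\rho_k(\cT)<\rho_k(\cN_\theta)\le\cR_k(\cN_\theta). \tag*{\qed}
\]

\begin{thebibliography}{99}

\bibitem{AZ} H.~Abbaszadehpeivasti and M.~Zamani, On the convergence rate of the Douglas--Rachford splitting algorithm, arXiv:2509.06676, 2025.

\bibitem{BBM} H.~H. Bauschke, T.~Bendit, and W.~M. Moursi, How averaged is the composition of two linear projections?, Numer. Funct. Anal. Optim. 44 (2023).

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

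\bibitem{BB} K.~Burrage and J.~C. Butcher, Stability criteria for implicit Runge--Kutta methods, SIAM J. Numer. Anal. 16 (1979) 46--57.

\bibitem{CFS} T.~Chaffey, F.~Forni, and R.~Sepulchre, Graphical nonlinear system analysis, arXiv:2107.11272, 2021.

\bibitem{CY} P.~L. Combettes and I.~Yamada, Compositions and convex combinations of averaged nonexpansive operators, J. Math. Anal. Appl. 425 (2015) 55--70.

\bibitem{Crouzeix} M.~Crouzeix, Sur la B-stabilit\'e des m\'ethodes de Runge--Kutta, Numer. Math. 32 (1979) 75--82.

\bibitem{DJ} G.~Dahlquist and R.~Jeltsch, Generalized disks of contractivity for explicit and implicit Runge--Kutta methods, technical report, Royal Institute of Technology, Stockholm, 1979.

\bibitem{DY} D.~Davis and W.~Yin, A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017) 829--858.

\bibitem{DT} Y.~Drori and M.~Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, Math. Program. 145 (2014) 451--482.

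\bibitem{FP} R.~T. Farouki and H.~Pottmann, Exact Minkowski products of $N$ complex disks, Reliable Computing 8 (2002) 43--66.

\bibitem{GM} P.~Giselsson and W.~M. Moursi, On compositions of special cases of Lipschitz continuous operators, arXiv:1912.13165.

\bibitem{GY} G.~Gu and J.~Yang, Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems, arXiv:1904.05495, 2019.

\bibitem{HRY} X.~Huang, E.~K. Ryu, and W.~Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593, 2019.

\bibitem{LYR} J.~Lee, S.~Yi, and E.~K. Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs, arXiv:2207.04015, 2022.

\bibitem{Lieder} F.~Lieder, Projection Based Methods for Conic Linear Programming: Optimal First Order Complexities and Norm Constrained Quasi Newton Methods, Ph.D. thesis, Heinrich-Heine-Universit\"at D\"usseldorf, 2018.

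\bibitem{NSJM} E.~D.~H. Nguyen, J.~J. Suh, X.~Jiang, and S.~Ma, Exact worst-case convergence rates for Douglas--Rachford and Davis--Yin splitting methods, arXiv:2506.23475, 2025.

\bibitem{OY} N.~Ogura and I.~Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, Numer. Funct. Anal. Optim. 23 (2002) 113--137.

\bibitem{Pates} R.~Pates, The scaled relative graph of a linear operator, arXiv:2106.05650, 2021.

\bibitem{RHY} E.~K. Ryu, R.~Hannah, and W.~Yin, Scaled relative graph: nonexpansive operators via 2D Euclidean geometry, arXiv:1902.09788, 2019.

\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, arXiv:1812.00146, 2018.

\bibitem{YR} S.~Yi and E.~K. Ryu, Convergence analyses of Davis--Yin splitting via scaled relative graphs II: convex optimization problems, arXiv:2211.15604, 2022.

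\end{thebibliography}

\end{document}
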